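# On the Complexity of Total Tardiness: Tight Bounds for (min,+)-Circuits and a Faster Algorithm via (min,+)-Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the problem $1||\sum T_j$, we sequence $n$ jobs of total processing time $P$ on one machine so that the sum of their delays is minimal. Lawler solved it in time $O(n^4P)$ in 1977. Jansen and Kahler gave evidence that the factor $P$ is needed, but left the exponent of $n$ open. We determine this exponent for pure dynamic programs, modelled as $(\min,+)$-circuits. Such a circuit may be tailored to the instance, but has to stay correct when due dates are lowered by less than one time unit. Size $O(n^2P)$ suffices. We prove, without any complexity assumption, that size $O(n^{2-\varepsilon}P+n^CP^{1-\varepsilon})$ does not suffice for any constants $\varepsilon>0$ and $C$. The same lower bound holds for the running time of combinatorial algorithms, unless the combinatorial $k$-Clique hypothesis fails. Both bounds come from a reduction in which the overdue jobs act as the stack of a small program. The bound does not extend to all algorithms: using a recent result by Alman and Vassilevska Williams, we obtain a randomized algorithm with running time $\tilde O(n^{2-\delta}P)$ for a constant $\delta>0$.

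## 1 Introduction

Imagine a referee with a pile of reports to write. Report $j$ takes $p_j$ days and was promised for day $d_j$. The referee writes one report at a time and receives one reminder for every day that a report is overdue. Which order minimizes the number of reminders? This is the total tardiness problem $1||\sum T_j$. It is NP-hard [7], and the classical algorithm by Lawler [12] solves it in time $O(n^4P)$, where $P$ is the sum of the processing times. Recent work still uses this bound [3].

Jansen and Kahler [9] asked whether classical scheduling algorithms like this one are optimal. For total tardiness, they showed under the Strong Exponential Time Hypothesis (SETH) that the dependency on $P$ cannot be $P^{1-\varepsilon}$ while the dependency on $n$ stays polynomial. They pointed out that their argument says nothing about the exponent of $n$. Several of their other questions were answered by Bringmann, Dürr and Węgrzycki [5], but those results also concern the exponent of $P$.

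Moreover, the SETH and several related hypotheses have recently been refuted by algebraic methods (see the accounts in [6, 18]). It is therefore natural to ask two separate questions. What is the best that dynamic programming can achieve? And can other algorithms do better?

We answer both for total tardiness. For dynamic programs that only add and take minima, the right bound is $n^2P$, and our lower bound for them is unconditional. With fast $(\min,+)$-matrix products, the exponent of $n$ drops below two.

Section 2 introduces the models, reviews earlier work and lists our results. The algorithms are in Section 3 and the lower bounds in Section 4. Section 5 collects open problems. Appendix A contains the gadget construction behind the lower bounds.

## 2 Preliminaries

We write $x^+=\max\{x,0\}$. The $\tilde O$-notation hides factors polylogarithmic in $P$, and arithmetic on $O(\log P)$-bit numbers takes constant time.

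### 2.1 Total Tardiness

> **Problem** $1||\sum T_j$
> *Instance:* Positive integer processing times $p_1\le\dots\le p_n$ and due dates $d_1,\dots,d_n$.
> *Task:* Order the jobs on one machine so that $\sum_j(C_j-d_j)^+$ is minimal, where $C_j$ is the completion time of job $j$.

Algorithms receive integer due dates, but our structural statements also hold for real ones. We sometimes let the machine start at a time $t>0$.

We use the following covering view of the problem (cf. [4]). Each job gets a time $D_j\ge d_j$, and it *waits* at time $x$ if $d_j\le x<D_j$. The *overload* at time $x$ is
$$e(x)=\sum_{j:\,d_j\le x}p_j-x.$$
The vector $D$ is *feasible* if, for every $x\ge t$, the jobs waiting at $x$ have total processing time at least $t+e(x)$. Its cost $\sum_j(D_j-d_j)$ is the integral of the number of waiting jobs. The next lemma restates the dominance rules by Emmons [8] and Lawler [12].

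**Lemma 1.** *Let the machine start at $t\le\min_jd_j$. The minimum cost of a feasible vector equals the minimum total tardiness. Some optimal vector is* canonical, *meaning that for all $i<j$, job $i$ does not wait at time $D_j$. Sorting the jobs by $D_j$, with ties broken by index, gives an optimal schedule.*

*Proof.* Feasibility says that $t+\sum_{D_j\le x}p_j\le x$ for all $x\ge t$. This holds exactly if the sorted schedule finishes each job $j$ by $D_j$. Conversely, every schedule gives the feasible vector $D_j=\max\{d_j,C_j\}$.

Every optimal vector arises from a schedule in this way, so there are finitely many. Take one that maximizes $\sum_j jD_j$. If $i<j$ and $d_i\le D_j<D_i$, exchange $D_i$ and $D_j$. This preserves the cost and, as $p_i\le p_j$, feasibility. It increases $\sum_j jD_j$, a contradiction. ∎

### 2.2 Circuits, Cliques and Matrix Products

Circuits over $(\min,+)$ are the usual model of pure dynamic programming [10, 11].

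**Definition 2.** A *$(\min,+)$-circuit* has binary $\min$- and $+$-gates. Its inputs are real constants and terms $(c-d_j)^+$ with integer $c$. It *solves* an instance with integer due dates $d^0_j$ if it outputs the minimum total tardiness for all real due dates $d_j\in(d_j^0-1,d_j^0]$. Its *size* is the number of gates.

The circuit may depend arbitrarily on the integer instance, so the work of selecting states and transitions is free. Some perturbation has to be allowed, since otherwise a single constant would solve the instance.

A set of monomials is *separated* if, for all members $f,g,h$, the monomial $f$ divides $gh$ only if $f\in\{g,h\}$.

**Theorem 3 (Schnorr [14]).** *An arithmetic circuit with additions, multiplications and positive constants that computes a polynomial with a separated set of $\mu$ monomials has at least $\mu-1$ additions.*

Our reduction starts from the following problem.

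> **Problem** Min-Weight $k$-Clique
> *Instance:* A complete $k$-partite graph whose parts are copies of $\mathbb Z_m$, with edge weights $\omega(e)\in[0,1]$.
> *Task:* Find the minimum total edge weight of a $k$-clique.

With weights in $\{0,1\}$, this contains $k$-Clique on $m$-vertex graphs. The *combinatorial $k$-Clique hypothesis* (see [1]) states that no combinatorial algorithm solves $k$-Clique in time $O(m^{k-\varepsilon})$, for any $k\ge3$ and $\varepsilon>0$. The informal term "combinatorial" excludes algebraic techniques such as fast matrix multiplication. To our knowledge, the recent refutations do not affect this hypothesis.

The $(\min,+)$-product of matrices $A$ and $B$ has the entries $\min_l(A_{il}+B_{lj})$. We will use the following result.

**Theorem 4 (Alman and Vassilevska Williams [2]).** *There is a constant $\tau_0>0$ such that one can decide in time $O(h^{3-\tau_0})$ whether an $h$-vertex graph with polynomially bounded integer edge weights has a triangle of weight zero.*

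By standard reductions, the $(\min,+)$-product of two $h\times h$ matrices with $L$-bit entries can then be computed in randomized time $h^{3-\tau}L^{O(1)}$ for a constant $\tau>0$. For $L>h$, the naive algorithm suffices. For $L\le h$, hashing modulo a random prime extends Theorem 4 to $L$-bit weights. Detecting a negative triangle reduces to $O(L)$ such instances [16], and the product reduces to this problem with a constant-factor loss in $\tau_0$ [17].

### 2.3 The Algorithm by Lawler and Related Work

Lawler [12] showed that the jobs before the longest job can be assumed to form a prefix of the due date order. This gives $O(n^3)$ job sets, each with $O(P)$ start times and $O(n)$ positions for the longest job. Potts and Van Wassenhove [13] gave rules that exclude many of these positions, and our Lemma 6 is a rule of this kind. The use of matrix products for dynamic programs over intervals goes back to Valiant [15].

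Abboud, Backurs and Vassilevska Williams [1] reduced $k$-Clique to context-free parsing. They write down three lists of small cliques and select one entry from each. We borrow this layout. Our selection of a start time in Appendix A.5, where one job from each of several groups is postponed, is in the spirit of Du and Leung [7]. The passage from $(\min,+)$-circuits to arithmetic circuits follows Jerrum and Snir [10].

### 2.4 Our Results

We start from a recurrence that gives a combinatorial $O(n^2P)$-time algorithm and circuits of size $O(n^2P)$ (Proposition 7). Our main results are the following, where $\varepsilon>0$ and $C$ are arbitrary constants.

- Total tardiness does not have $(\min,+)$-circuits of size $O(n^{2-\varepsilon}P+n^CP^{1-\varepsilon})$ (Theorem 11).
- It has no combinatorial algorithm with this running time, unless the combinatorial $k$-Clique hypothesis fails (Theorem 12).
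- It has a randomized $\tilde O(n^{2-\delta}P)$-time algorithm for a constant $\delta>0$ (Theorem 8, using Theorem 4).

## 3 Upper Bounds

We may assume $0<d_j\le P$. Lowering a due date to $P$ changes nothing, and raising a due date $d_j\le0$ to $1$ lowers the cost of every schedule by $1-d_j$.

For $0\le\ell\le n$ and integers $x,a,b\in[0,P]$, let
$$s_\ell(x)=x-\sum_{j\le\ell,\ d_j\le x}p_j,\qquad J_\ell(a,b)=\{j\le\ell: a<d_j\le b\}.$$
For $a\le b$, we have $s_\ell(a)=s_\ell(b)$ exactly if the jobs in $J_\ell(a,b)$ fill the interval $[a,b]$. In particular, two points with the same value of $s_\ell$ are separated by a due date.

A *state* is a triple $(\ell,a,b)$ with $a<d_\ell\le b$ and $s_\ell(a)=s_\ell(b)$. The sets $J_\ell(a,b)$ are nested in $\ell$. Hence a pair $a<b$ with $s_\ell(a)=s_\ell(b)$ for some $\ell$ belongs to exactly one state. Let $F(a,b)$ be the optimum for the jobs of this state when started at time $a$, and let $F(a,a)=0$. We want to compute $F(0,P)$.

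**Lemma 5.** *For every $b$, there are at most $2n$ states $(\ell,a,b)$.*

*Proof.* Run the jobs of a state from time $a$ in due date order, with ties broken by index. Its *anchor* is the first job $i$ with $C_i\ge d_i$. It exists because the last job ends at $b$. The anchor starts before $d_i$, so
$$d_i\le C_i<d_i+p_i.\tag{1}$$
Moreover, $b-C_i$ is the total processing time of the jobs $j\le\ell$ that follow $i$ in the due date order and have $d_j\le b$.

For each $\ell$, set aside the state with the largest $a$. Consider any other state $(\ell,a,b)$, and let $(\ell,a',b)$ be the state with the next larger left end. The jobs in $J_\ell(a,a')$ run first and end at $a'$. So the anchor satisfies $a<d_i\le a'<d_\ell$. Thus the remaining states with the same $\ell$ have different anchors.

Suppose two remaining states with indices $\ell<\ell'$ had the same anchor $i$. Their values of $C_i$ would differ by at least $p_{\ell'}\ge p_i$, contradicting (1). So at most $n$ states remain. ∎

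Fix a state $(\ell,a,b)$. An integer $c\in(a,b]$ is a *candidate* if $s_{\ell-1}(c)=s_{\ell-1}(a)+p_\ell$. For a candidate $c$, let $c^-$ be the largest integer $x\in[a,c]$ with $s_{\ell-1}(x)=s_{\ell-1}(a)$.

**Lemma 6.** *We have*
$$F(a,b)=\min_c\ \bigl(F(a,c^-)+(c-d_\ell)^++F(c,b)\bigr),\tag{2}$$
*where $c$ ranges over the candidates $c\ge d_\ell$ and the largest candidate below $d_\ell$, if there is one.*

*Proof.* For a candidate $c$, consider the schedules that run $J_{\ell-1}(a,c)$, then $\ell$, and then $J_{\ell-1}(c,b)$. Job $\ell$ ends at $c$, and the last set has optimum $F(c,b)$.

The first set contains $J_{\ell-1}(a,c^-)$, so it costs at least $F(a,c^-)$. This value is attained. Indeed, $s_{\ell-1}$ grows by at most one per time unit, so it exceeds $s_{\ell-1}(a)$ on all of $(c^-,c]$. If we run $J_{\ell-1}(c^-,c)$ in due date order from time $c^-$, each job $j$ therefore ends by
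$$\lceil d_j\rceil-s_{\ell-1}(\lceil d_j\rceil)+s_{\ell-1}(c^-)\le\lceil d_j\rceil-1<d_j.$$

It remains to show that some optimal schedule has this form. By Lemma 1, there is an optimal schedule in which the predecessors of $\ell$ are exactly the other jobs with $d_j\le D_\ell$. While some predecessor has $d_j>C_\ell$, move it directly behind $\ell$. It is on time there, and no other job is delayed. In the end, the predecessors are exactly the other jobs with $d_j\le C_\ell$, so $C_\ell$ is a candidate.

For any candidate $c\le D_\ell$, these moves preserve the invariant that all of $J_{\ell-1}(a,c)$ precedes $\ell$ and hence $C_\ell\ge c$. Since $D_\ell\ge d_\ell$, the final $C_\ell$ is one of the candidates listed. ∎

**Proposition 7.** *The problem $1||\sum T_j$ has a combinatorial $O(n^2P)$-time algorithm and $(\min,+)$-circuits of size $O(n^2P)$.*

*Proof.* We tabulate every $s_\ell$ and bucket the points by value in time $O(nP)$. Each bucket has at most $n+1$ points. For each of the $O(nP)$ states, a scan of two buckets gives all pairs $(c,c^-)$. We evaluate (2) in order of increasing $b-a$. The states and candidates only depend on comparisons of due dates with integers, so (2) also defines a circuit as in Definition 2. ∎

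To go faster, we want to evaluate many transitions by one matrix product. The difficulty is that the buckets change with $\ell$. However, they rarely change within a short range of due dates.

**Theorem 8.** *Suppose that $(\min,+)$-products of $h\times h$ matrices with $L$-bit entries take time $h^{3-\tau}L^{O(1)}$, where $0<\tau\le1$. Then $1||\sum T_j$ can be solved in time $\tilde O(n^{2-\tau/2}P)$. In particular, it has a randomized $\tilde O(n^{2-\delta}P)$-time algorithm for a constant $\delta>0$.*

*Proof.* Sort the due dates and cut $\{0,\dots,P\}$ directly before every $\lceil\sqrt n\rceil$-th one. This gives $O(\sqrt n)$ blocks. For each block $Y$, only $O(\sqrt n)$ jobs are due in $(\min Y,\max Y]$. We call them the *inner jobs* of $Y$. Every bucket has $O(\sqrt n)$ points in each block.

For a state $(\ell,a,b)$, we directly evaluate the candidate below $d_\ell$ and the candidates in the blocks of $d_\ell$ and $b$. This takes total time $\tilde O(n^{3/2}P)$.

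All other candidates are handled by one *update* for each pair of blocks $Y<Z$. A *row* of this update is a pair $(\ell,a)$ such that $a<d_\ell<\min Y$ and both of the sets
$$Y'=\{c\in Y:s_\ell(c)=s_\ell(a)\},\qquad Z'=\{b\in Z:s_\ell(b)=s_\ell(a)\}$$
are non-empty. We group the rows by the pair $(Y',Z')$. For a group of $\rho$ rows, we multiply the $\rho\times|Y'|$ matrix with entries $F(a,c^-)+c-d_\ell$ by the $|Y'|\times|Z'|$ matrix with entries $F(c,b)$.

*Order of evaluation.* We go through the blocks $Z$ from left to right. For each $Z$, we go through the blocks $Y\le Z$ from right to left. We first finish all states with $a\in Y$ and $b\in Z$ in order of increasing length. Then, if $Y<Z$, we perform the update for $(Y,Z)$.

An update needs only the states just finished and states that end before $Z$. A state needs only updates for blocks to the right of its left end, and states on shorter subintervals. So every value is available in time.

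*Running time.* For a row and points $c\in Y'$, $b\in Z'$, both $(\ell,a,c)$ and $(\ell,a,b)$ are states. Each state occurs in this way in $O(\sqrt n)$ updates. So we can list and sort all rows with their sets in time $\tilde O(n^{3/2}P)$.

We cut each product into square products whose side length is its smallest dimension. Up to polylogarithmic factors, it then costs at most
$$\rho|Z'|\cdot|Y'|^{1-\tau}+\rho|Y'|\cdot|Z'|^{1-\tau}+|Y'||Z'|\cdot\rho^{1-\tau}.$$
We charge the first term to the states $(\ell,a,b)$ and the second to the states $(\ell,a,c)$. Each state receives $O(\sqrt n)$ charges of size $O(n^{(1-\tau)/2})$.

We charge the third term to the pairs $(c,b)\in Y'\times Z'$, each of which belongs to a state. Given $(c,b)$, the sets $Y'$ and $Z'$ only depend on which inner jobs of $Y$ and $Z$ have index at most $\ell$. So $(c,b)$ occurs in $O(\sqrt n)$ groups. By Lemma 5, these groups have at most $2n$ rows in total. By concavity, the total charge is again $O(n^{1-\tau/2})$.

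Summing over the $O(nP)$ states proves the bound. The last claim follows from Theorem 4, with $O(\log P)$ repetitions to reduce the error probability. ∎

## 4 Lower Bounds

Recurrence (2) suggests where the hardness should come from. There are about $P/n$ possible offsets in time, and for each of them we choose three positions among the $n$ due dates. We will encode most vertices of a clique in the offset and the others in the three positions. Information travels between the positions through the sizes of the waiting jobs. We first describe this mechanism abstractly.

### 4.1 Stack Programs

Fix constants $r\ge2$ and $H$, integers $2\le m\le M$ and $\Delta\ge1$, and let $Q=2M$. A number $z=\sum_{i=0}^{r-1}z_iQ^i$ is *valid* if all its digits $z_i$ lie in $\{0,\dots,M-1\}$. It is an *input* if they lie in $\{0,\dots,m-1\}$.

A *stack program* works on an input $t$ and an initially empty stack of at most $H$ numbers. The *level at height $h$* is $t$ plus the sum of the lowest $h$ entries.

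The program is a sequence of instructions. An instruction finds the stack at a fixed height $h_0$, pops it down to a fixed height $s$ and pushes a fixed number $j$ of entries. It has a *length* $L$ and *positions* $0,\dots,L-1$, at least one of which is marked as *allowed*. It comes with the following data.

- For each position $i$, there are numbers $x_{i,1},\dots,x_{i,j}\in\{0,\dots,\Delta\}$ to be pushed. The whole sequence $x_{0,1},\dots,x_{0,j},x_{1,1},\dots,x_{L-1,j}$ must be non-decreasing.
- For each position $i$, there is an integer *fee* $\alpha(i)$ of absolute value $O(L\Delta)$.
- There are $O(1)$ *tests*. A test has a height $h\in[s,h_0]$ and two digit indices $l<l'$. For each position $i$, it has a function $\psi_i$ of two digits, with real values in $[0,\min\{Q^l,\Delta\}]$.

A *run* selects an allowed position $i$ in each instruction and pays
$$\alpha(i)+\gamma_s\cdot i\cdot(\text{sum of the popped entries})+\sum_{\text{tests}}\psi_i(z_l,z_{l'}),\tag{3}$$
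where $\gamma_s=4(2H+3-s)$ and $z$ is the level at the height of the test, taken before popping. The middle term is unwanted. It is a side effect of the simulation by jobs, and we will have to cancel it.

We require that all tested levels are valid in all runs on all inputs. There may be $O(1)$ *choice instructions*, which have $j\ge1$. All other instructions, including the last one, must be *probes*. A probe has length $1$ and fee $0$, and it leaves the stack unchanged.

**Lemma 9.** *Given a stack program of total length $G$, one can construct an integer $y$ and an instance of $1||\sum T_j$ with*
$$n=O(GM^4),\qquad P=O\bigl(GM^5(Q^r+G\Delta)\bigr),$$
*whose optimum is $y$ plus the minimum cost over all inputs and runs. The construction takes $O(n^2)$ arithmetic operations. The functions $\psi_i$ affect only due dates: each due date is a fixed integer, or a fixed integer minus one value of one such function.*

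The proof is given in Appendix A.

### 4.2 The Reduction From Clique

**Theorem 10.** *Let $q\ge5$ and $\kappa\ge1$ be integer constants and let $k=(q+3)\kappa$. For every $m\ge2$, one can construct with $O(n^2)$ arithmetic operations an integer $y$ and an integer instance of $1||\sum T_j$ with*
$$n=O(m^{\kappa+5}),\qquad P=O(m^{(q+1)\kappa+7}),$$
*in which some jobs are labelled with edges of the complete $k$-partite graph with parts $\mathbb Z_m$. For all weights $\omega(e)\in[0,1]$, lowering the due date of each labelled job by the weight of its edge yields an instance whose optimum is $y$ plus the minimum weight of a $k$-clique.*

*Proof.* We give a stack program with
$$r=q\kappa,\quad H=5,\quad M=6m,\quad N=Q^\kappa,\quad \Delta=N^4.$$
We divide the digits into $q$ blocks of $\kappa$ digits. For a valid number $z$, write $z[g]=\lfloor z/N^g\rfloor\bmod N$ for block $g$, and $z[{<}g]=z\bmod N^g$ for the part below it.

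Let $\mathcal D(x)$ be the set of numbers below $N$ whose digits are all smaller than $x$, and let $\bar a=\max\mathcal D(m)$. To *choose from* $\mathcal D(x)$ means an instruction with positions $0,\dots,\max\mathcal D(x)$, of which those in $\mathcal D(x)$ are allowed. The choice instructions are as follows.

1. Choose $a\in\mathcal D(m)$. Push $a(N+1)$ and then $aN+2\bar a-a$. The levels at heights 1 and 2 are now $u=t+a(N+1)$ and $w=t+2aN+2\bar a$.
2. For $g=0,1$, choose a *mask* $\mu\in\mathcal D(3m)$ and push $\mu N^g$. Call the top level $w^*$.
3. Choose $b\in\mathcal D(m)$. Pop down to height 1 and push $bN^2$. The top level is $v=u+bN^2$.
4. For $g=0,1,2$, choose a mask $\mu\in\mathcal D(3m)$ and push $\mu N^g$. Call the top level $v^*$.
5. Choose $c\in\mathcal D(m)$. Pop everything and push $cN^3$. The top level is $z=t+cN^3$.

The sequence in step 1 is non-decreasing because $a\le\bar a$ and $2\bar a<N$. All digits of $t,u,w,v,z$ are below $3m$, and those of $w^*,v^*$ are below $6m$. So there are no carries and all levels are valid.

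*Edge weights.* The $k$ vertices of the clique are the digits of $u$, $t[0]$, $v[2]$ and $c$, taken modulo $m$. This defines a bijection between the tuples $(t,a,b,c)$ and $\mathbb Z_m^k$. Indeed, working digitwise modulo $m$, we recover $a$ from $u[0]$ and $t[0]$, then $t$ from $u$ and $a$, and then $b$ from $v[2]$ and $u[2]$.

In each line of the following table, every listed vertex is determined by the chosen position and at most one digit of the level.

| Step | Level | Vertices |
|---|---|---|
| 1 | $t$ | $u$, $t[0]$ |
| 3 | $w$ | $v[2]$, $t[0]$ |
| 3 | $u$ | $v[2]$, $u$ |
| 5 | $v$ | $c$, $v[2]$ |
| 5 | $u$ | $c$, $u$ |
| 5 | $t$ | $c$, $t[0]$ |

The second line uses $v[2]=w[2]+b$ and $t[0]=w[0]-2\bar a$. Every two vertices appear together in some line. For each of the $\binom k2$ pairs, we add one test there that charges the weight of their edge.

*Masks.* The middle term of (3) is non-zero only in steps 3 and 5, where it equals
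$$\gamma_1b\,(w^*[{<}2]-u[{<}2])\qquad\text{and}\qquad\gamma_0c\,(v^*[{<}3]-t[{<}3]).$$
Let $E_g$ be the number with $g\kappa$ digits, all equal to $3m-1$. We give step 3 the fee $-\gamma_1bE_2$. After step 2, we use probes to charge
$$\gamma_1N\sum_{l<2\kappa}Q^l\,\bigl|w^*_l-(3m-1)\bigr|.\tag{4}$$
This is at least $\gamma_1b\,|w^*[{<}2]-E_2|$. So the middle term, the fee and (4) add up to at least $-\gamma_1b\,u[{<}2]$. Equality holds for the masks with digits $3m-1-w_l$.

We treat steps 4 and 5 in the same way, with $\gamma_0$, $E_3$ and the lowest $3\kappa$ digits of $v^*$. The masks affect no other cost. After minimizing over them, we are left with
$$-\gamma_1b\,u[{<}2]-\gamma_0c\,t[{<}3].\tag{5}$$

*Cancelling the rest.* We have
$$\begin{aligned}
c\,t[{<}3]&=z[3]\,z[{<}3]-t[3]\,t[{<}3],\\
b\,u[{<}2]&=v[2]\,v[{<}2]-t[2]\,t[{<}2]-\tfrac{N+1}2\bigl(w[2]\,w[1]-t[2]\,t[1]\bigr).
\end{aligned}\tag{6}$$
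Each product on the right depends on only one of $t,w,v,z$. Each of these is the top level at some point of the program. At these points, we use probes to charge the terms of (6), multiplied by $\gamma_0$ and $\gamma_1$ respectively. This cancels (5).

*Realizing the probes.* Expand the charges from (4) and (6) into digits. We get $O(1)$ integer-valued terms. Each depends on at most two digits $l<l'$, where $l<3\kappa$, and has absolute value $O(NmQ^l)$. For (6), this holds because one digit contributes less than $N$ to the value of its block. After adding a constant, each term is a sum of $O(Nm)$ integer functions with values in $[0,Q^l]$. We use one probe for each of them.

Up to a known constant, the minimum cost of the program is now the minimum weight of a clique. Its length is $G=O(Nm)$. Since $q\ge5$, we have $Q^r+G\Delta=O(N^qm)$. As $N=O(m^\kappa)$, Lemma 9 gives the claim. ∎

### 4.3 Consequences

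Let $0<\varepsilon\le1$ and $C\ge0$. Choose $q\ge5$ with $\varepsilon(q+1)\ge C$. The instances of Theorem 10 then satisfy
$$n^{2-\varepsilon}P=O(m^{k+17-\varepsilon\kappa}),\qquad n^CP^{1-\varepsilon}=O(m^{k-2\kappa+5C+7}).$$
For a large enough constant $\kappa$, we get
$$n^2+n^{2-\varepsilon}P+n^CP^{1-\varepsilon}=O(m^{k-1}).\tag{7}$$

**Theorem 11.** *There are no constants $\varepsilon>0$ and $C$ such that every instance of $1||\sum T_j$ is solved by a $(\min,+)$-circuit of size $O(n^{2-\varepsilon}P+n^CP^{1-\varepsilon})$.*

*Proof.* By (7), it suffices to show that a circuit for the instance of Theorem 10 has at least $m^k-1$ gates. For weights in $[0,1)$, each input of the circuit is a constant, or a constant plus one variable $\omega(e)$. By distributivity, each gate produces a finite set of affine forms with non-negative integer coefficients and computes their minimum.

Let the *key* of a form be the pair consisting of its constant term and the sum of its coefficients. We order keys lexicographically. We claim that the output forms of smallest key are exactly the forms $y+\sum_{e\in K}\omega(e)$ for the $k$-cliques $K$.

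Setting $\omega=0$ shows that the smallest constant term is $y$. Take a form with this constant term, and set $\omega=0$ on its variables and $\omega=1/2$ elsewhere. The output is $y$, so these variables contain a clique. Thus the coefficients sum to at least $\binom k2$, with equality only for the form of a clique.

Now take a clique $K$ and a tiny $\eta>0$. Set $\omega=\eta^2$ on $K$ and $\omega=\eta$ elsewhere. The output is $y+\binom k2\eta^2$, and only the form of $K$ can attain it. This proves the claim.

At every $\min$-gate, delete an incoming wire if its smallest key is larger than that of the other wire. The order of keys is compatible with addition, so the pruned circuit produces exactly the output forms of smallest key. Replace $\min$ by addition and $+$ by multiplication. Replace each input by its variable, or by $1$ if it has none. We obtain an arithmetic circuit whose monomials are the $m^k$ cliques.

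These monomials are separated. Suppose that all edges of $K$ lie in $K'\cup K''$ and that $K$ has a vertex outside $K'$. Then all edges of $K$ at this vertex lie in $K''$, so $K=K''$. Theorem 3 completes the proof. ∎

**Theorem 12.** *There are no constants $\varepsilon>0$ and $C$ such that a combinatorial algorithm solves $1||\sum T_j$ in time $O(n^{2-\varepsilon}P+n^CP^{1-\varepsilon})$, unless the combinatorial $k$-Clique hypothesis fails.*

*Proof.* Given an $m$-vertex graph, take $k$ copies of its vertex set. Give weight $0$ to pairs of adjacent vertices and weight $1$ to all other pairs. The instance of Theorem 10 has optimum $y$ exactly if the graph has a $k$-clique. The reduction is combinatorial, so by (7) we would get a combinatorial $O(m^{k-1})$-time algorithm. ∎

So in both models, neither exponent in Proposition 7 can be lowered. In particular, both theorems exclude $n^{O(1)}P^{1-\varepsilon}$ in their model without relying on the SETH.

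## 5 Conclusion

We showed that the exponent of $n$ for total tardiness is two for $(\min,+)$-circuits and, under the combinatorial $k$-Clique hypothesis, for combinatorial algorithms. For general randomized algorithms it is smaller than two. We make no claim that the algorithm of Theorem 8 is practical.

Three questions remain. First, our hard instances have $P\approx n^{q+1}$ with $q\ge5$, and we do not know the right bound when $P$ is close to $n$. Second, Theorem 8 uses general $(\min,+)$-products, and the structure of our matrices might allow a much larger saving. Third, it would be interesting to prove unconditional circuit bounds for the other dynamic programs examined in [9].

## A Omitted Proofs

We prove Lemma 9. In Sections A.1 to A.4, we construct an instance $I$ and integers $y_0$ and $0\le\lambda=O(G)$ with the following property. For every input $t$, the optimum of $I$ with start time $4t$ is
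$$\mathrm{OPT}(t)=y_0+\lambda t+(\text{minimum cost of a run on }t).\tag{8}$$
In Section A.5, we add jobs that select $t$ and cancel the term $\lambda t$.

### A.1 The Construction

We use three scales,
$$f=C_0(Q^r+G\Delta),\qquad\beta=C_2M^2f,\qquad\Gamma=C_1M^2\beta,$$
where $C_0,C_1,C_2$ are large integer constants, chosen in this order. The constants hidden in the terms $O(\Delta)$, $O(\beta)$ and $O(M^2\beta)$ below do not depend on $C_1$ or $C_2$.

The jobs of $I$ are *items* and *fillers*. An item has a positive integer *weight* and a non-negative integer *value*. Its processing time is $\beta\cdot\text{weight}-4\cdot\text{value}$. Define the constants
$$U=2H+2,\quad r'=r-1,\quad K=r'2^{r'},\quad Z=r'K+2^{r'}-1,\quad\Lambda=Z+(U+1)^2.$$
There are four kinds of items.

- *Long* items have weight $\Lambda$.
- *Medium* items have weight $\Lambda-1$ and value $0$.
- *Small* items have weight $\Lambda-U-1$ and value $0$.
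- *Tiny* items of class $c\in\{1,\dots,r'\}$ have weight $K+2^{r'-c}$.

A set of tiny items has weight $Z$ exactly if it consists of one item from each class. Indeed, the size of $K$ forces exactly $r'$ items, and $r'$ powers of two sum to $2^{r'}-1$ only if they are distinct.

**Gadgets.** Each instruction becomes a *list* with one *gadget* per position. All gadgets are placed one after another on the time axis. They contain *checkpoints*, which are points in time with an integer *demand*.

Consider an instruction with parameters $h_0,s,j$, and let $R=s+j$ and $g=U-R$. Note that $U-j\ge H+2$ and $R+j<U$. The gadget of position $i$ consists of the following steps, with time measured in units of $\Gamma$.

1. After $4(g+1)$ units, $g+1$ medium items are due. In the first gadget of the list, $U-h_0$ long items are due instead.
2. There are $g+1$ checkpoints of demand $U\Lambda$, each after another $4g$ units.
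3. After $4$ units, there is a checkpoint of demand $(H+1)\Lambda$.
4. For each test, in order of non-increasing height $h$, there is a checkpoint of demand $h\Lambda+Z$ after another $4(Z+1)$ units. A tiny item of this test with weight $W$ is due $4W$ units before the checkpoint.
5. After $4$ units, $j$ long items are due. If position $i$ is allowed, $g+1$ small items are due as well.
6. After $\Pi$ units, there is a checkpoint of demand $U(\Lambda-1)$.

To define $\Pi$, let $L'$ be the total duration of steps 3 to 5, and set
$$E=4(H+1)+\sum_{\text{tests}}\bigl(4(Z+1)h+4Z\bigr)+4s,\qquad\Pi=(U-j)L'-E-1.$$
Since $U-j\ge H+2$, we have $\Pi\ge4$.

**Values of long items.** Suppose that the instruction is preceded by $\iota$ choice instructions. Its long items in step 1 have value $\iota\Delta$. Those in step 5 have values $\iota\Delta+x_{i,1},\dots,\iota\Delta+x_{i,j}$. All these values are $O(\Delta)$, and they are non-decreasing over time. So a long item is never shorter than one that is due later. A stack entry will be represented by a long item whose value exceeds it by an *offset* $\iota\Delta$, which does not depend on the run.

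**Tiny items.** These items guess the tested level. The first class has one item for each of the $M^2$ settings of the two tested digits. Each other class belongs to one of the other digits and has one item for each of its $M$ settings. If the setting of an item in class $c$ contributes $z^{(c)}$ to the guessed number, the item has value $Q^r-z^{(c)}$.

The checkpoint of a test has a *correction*, namely $r'Q^r$ plus the offsets of the lowest $h$ stack entries. All other checkpoints have correction $0$.

**Shifts.** We lower some of the due dates given above by a *shift*.

- A tiny item of class $c$ has shift $(4(r'-c)+2)z^{(c)}$. In the first class, we add the value of $\psi_i$ for its two digits.
- In choice instructions, one medium item of each gadget after the first has a shift $\zeta$ with $|\zeta|=O(\beta)$.
- In choice instructions, one small item of each allowed position has a non-negative shift of size $O(G\Delta)$.

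The last two kinds of shifts are fixed in Section A.4.

**Fillers.** Let $x_1<x_2<\dots$ be the checkpoints. Going from left to right, we add fillers with due date $x_\tau$ until
$$e(x_\tau)=\beta\cdot\text{demand}-4\cdot\text{correction}.$$
Each filler has processing time $f$, except for at most one shorter filler per checkpoint. So fillers are shorter than items.

For large $C_1$, we have $4t+e(x_\tau)\le\Gamma$, and all shifts are smaller than $\Gamma$ in absolute value. Also, the items due between two consecutive checkpoints have total processing time $O(M^2\beta)\le\Gamma$. Therefore:

- no job is due in $(x_\tau,x_\tau+3\Gamma)$;
- we have $4t+e(x)\le0$ at all times $x\ge4t$ outside the *windows* $[x_\tau,x_\tau+\Gamma)$;
- the fillers of each checkpoint have total processing time $\Theta(\Gamma)$.

So $I$ has $O(G\Gamma/f)=O(GM^4)$ jobs and total processing time $O(G\Gamma)$.

### A.2 Plans

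Consider a canonical optimal vector $D$. The *pool* $\mathcal P_\tau$ is the set of items that wait at $x_\tau$. Let $n_\tau=|\mathcal P_\tau\cap\mathcal P_{\tau+1}|$ be the number of items that *stay*; after the last checkpoint, none stays. By Lemma 1, the items that stay have the largest processing times in $\mathcal P_\tau$. We call such a sequence of pools a *plan*. An item is *used* if it lies in some pool.

Let $\sigma_\tau(l)$ be the sum of the $l$ largest processing times in $\mathcal P_\tau$, and define
$$\nu_\tau=\sum_{l=n_\tau}^{|\mathcal P_\tau|}\bigl(4t+e(x_\tau)-\sigma_\tau(l)\bigr)^+.\tag{9}$$
If $\xi\ge0$ is smaller than the term with index $l$, then more than $l$ jobs must wait at time $x_\tau+\xi$. So the fillers and the items that do not stay wait for a total time of at least $\nu_\tau$ in the window of $x_\tau$. Hence the cost of $D$ is at least
$$\sum_{\text{used items}}(\text{time of its last pool}-\text{its due date})+\sum_\tau\nu_\tau.\tag{10}$$

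A checkpoint is *violated* if the weight of its pool is below its demand. In this case, at least $\beta/(2f)$ fillers wait throughout $[x_\tau,x_\tau+\beta/4]$. So we may replace $\nu_\tau$ in (10) by
$$\frac{\beta^2}{8f}=\frac{C_2}{8C_1}\,\Gamma.\tag{11}$$

Conversely, a plan with no violated checkpoint and with pools of constant size can be realized at cost (10). Give each item that does not stay, say the $(l+1)$-th longest of its pool, the time $x_\tau$ plus the term with index $l$. The last term of (9) is at most $f$, and we let one filler of length $f$ wait for this long. No other filler or unused item waits.

We split the cost into two parts. Say that a used item is *held* from its unshifted due date until its last pool.

- The *coarse cost* of a gadget is the total holding time within the gadget, plus (11) for each violated checkpoint, in units of $\Gamma$.
- Its *fine cost* is the sum of the shifts of its used items and of $\nu_\tau$ over its non-violated checkpoints.

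### A.3 The Coarse Cost

We will see that there are only three good ways to pass a gadget. The table shows how many items they hold.

| Type | Step 1 | Step 2 | Step 3 | Step 4 | Step 5 | Step 6 |
|---|---|---|---|---|---|---|
| A | $U$ | $U$ | $U-j$ | $U-j$ | $U-j$ | $U$ |
| X | $U$ | $U$ | $H+1$ | $h$, and one tiny item per class | $s$ | $U+1$ |
| B | $R$ | $U+1$ | $U-j$ | $U-j$ | $U-j$ | $U$ |

In the first gadget of a list, types A and X hold $h_0$ items in step 1, and type B does not exist. Type X executes the instruction. Types A and B pass the positions before and after it.

Consider a gadget with no violated checkpoint.

**Steps 1 and 2.** Each pool in step 2 has at least $U$ items, and it has exactly $U$ only if they are all long. Suppose that the gadget is not the first one and holds $n_0$ items in step 1.

If $n_0\ge U$, the two steps cost at least $4U(g+1)^2$. Equality holds only for the entries of types A and X.

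If $n_0<U$, every pool in step 2 has at least $U+1$ items. Only $g+1$ items are new, so $n_0\ge R$. The cost is at least
$$4(g+1)\bigl(R+g(U+1)\bigr)=4U(g+1)^2,$$
with equality only for the entries of type B.

The first gadget must hold at least $h_0$ items in step 1, and only the entries of types A and X attain its minimum. In all cases, any other behaviour costs at least $4$ more than the minimum.

**Steps 3 to 6.** The pool in step 6 has at least $U$ items. Suppose that it has exactly $U$. Then it contains no small or tiny item, since its weight would be at most $U\Lambda-U-1$. So at least $U-j$ items are held throughout steps 3 to 5, and the cost is at least
$$c_0=(U-j)L'+U\Pi.$$
Equality holds only for the entries of types A and B. Otherwise the cost is at least $c_0+4$.

Now suppose that this pool has at least $U+1$ items. Step 3 holds at least $H+1$ items, with equality only if they are all long. Step 5 holds at least $U+1-j-(g+1)=s$ items, with equality only at an allowed position. A test whose pool contains $h'$ items from the previous pool costs at least
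$$4(Z+1)h'+4\bigl((h-h')\Lambda+Z\bigr)^+.$$
As $\Lambda>Z+1$, its minimum cost is $4(Z+1)h+4Z$. This is attained only by $h$ long items and new tiny items of weight exactly $Z$, that is, one from each class. So the cost is at least
$$E+(U+1)\Pi=c_0-1.$$
Equality holds only for the entries of type X. Otherwise the cost is at least $c_0+3$.

A gadget that begins like type B has at most $R\le H$ long items in step 3, so it cannot continue like type X.

**Lists.** The *excess* of a gadget is its coarse cost minus that of type A. Types A and B have excess $0$, and type X has excess $-1$. We call a gadget *faulty* if it has a violated checkpoint or is of none of these types. Faulty gadgets have excess at least $3$. For violated checkpoints, this follows from (11) when $C_2$ is large.

The last pool of a gadget of type B or X has at most $R+j<U$ long items. So the next gadget of the list is not of type A or X. Hence a stretch without faulty gadgets consists of A's, then at most one X, and then B's. It follows that a list with $\phi$ faulty gadgets has total excess at least $3\phi-(\phi+1)$.

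Call a list *ideal* if it has the form A…A X B…B. An ideal list has total excess $-1$. Every other list has total excess at least
$$-1+\max\{1,2\phi\}\ \ge\ -1+(\phi+1)/2.\tag{12}$$

### A.4 The Fine Cost

Consider an ideal list that is the last one or is followed by an ideal list. We call the $h_0$ long items that enter it the *old stack*, and the $R$ long items that leave it the *new stack*.

The longest items always stay, and earlier long items are at least as long as later ones. So, up to exchanging items of equal length, the following holds. Type A keeps the old stack. In type X, a test of height $h$ sees the lowest $h$ items of the old stack. The new stack consists of the lowest $s$ of them and the $j$ long items from step 5. Type B keeps the new stack.

Call the term of (9) with index $l$ *active* if the $l$ longest items have total weight at most the demand. The contributions of $t$, the values and the correction add up to less than $f<\beta$ in absolute value. Hence inactive terms vanish. An active term equals
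$$\beta\cdot\text{const}+4\bigl(t+\text{total value of the $l$ longest items}-\text{correction}\bigr).$$
The only exception is the last term at a test in type X.

**Tests.** Let $\theta$ be the tested level, and let $z=\sum_cz^{(c)}$ be the number guessed by the tiny items. The last term is $4(\theta-z)^+$. The terms with $l=h,\dots,h+r'-1$ sum to a constant plus $4r'\theta-4\sum_c(r'-c)z^{(c)}$. Adding the shifts of the tiny items gives a constant plus
$$(4r'+2)\,\theta+\bigl[\,2|\theta-z|+\psi_i(\text{tested digits of }z)\,\bigr].\tag{13}$$
Let $l_0$ be the lower of the two tested digit indices. If $z$ and $\theta$ are valid and differ in a tested digit, then $Q=2M$ implies $2|\theta-z|>Q^{l_0}\ge\psi_i$. So the guess $z=\theta$ minimizes the bracket, which then equals the cost of the test in (3).

**Types A and B.** In an ideal list, these only occur if $j\ge1$. We count their active terms.

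In type A, each of the first $g$ checkpoints of step 2 has one active term, with $l=U$. The last checkpoint of step 2 has $j+1$, with $l=U-j,\dots,U$. There are no others.

In type B, the last checkpoint of step 2 has $j+1$ active terms, with $l=U-j,\dots,U$. Step 6 has $g$, with $l=R,\dots,U-1$. There are no others.

So both types have $g+j+1=\gamma_s/4$ active terms, and each of them includes the whole stack. For integer constants $c_A$ and $c_B$, the fine costs are
$$\begin{aligned}
\text{A:}&\quad c_A\beta+\gamma_s(t+\text{value of the old stack})+O(\Delta),\\
\text{B:}&\quad c_B\beta+\zeta+\gamma_s(t+\text{value of the new stack})+O(\Delta).
\end{aligned}\tag{14}$$
The terms $O(\Delta)$ come from the other long items and only depend on the position of the gadget. We set $\zeta=(c_A-c_B)\beta$.

**Type X.** Apart from the brackets in (13) and the shift of the small item, the fine cost has two parts. One is an affine function of $t$ and the values in the old stack, and it is the same for all positions. The other is a term $O(\Delta)$ that only depends on the position.

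**All lists are ideal.** By the above, the fine cost of our list is
$$\Phi(t)+O(L\Delta)+(\text{shift of the small item})+(\text{brackets in (13)}),$$
where $\Phi(t)=(L-1)(c_A\beta+\gamma_st)+O(\beta)$ depends only on $t$ and the instruction. The last two summands are non-negative. If an ideal list is followed by a non-ideal one, this expression changes by $O(\beta)$, which we charge to the non-ideal list.

Now consider a non-ideal list with $\phi$ faulty gadgets. All but $O(\phi+1)$ of its gadgets are an A followed by A or X, or a B followed by B. Each of these has fine cost at least $c_A\beta+\gamma_st$. This also holds if the $R$ items that type B holds in step 1 are not all long, because shorter items only increase (9). Every other gadget has fine cost at least $-|\zeta|$. So the list has fine cost at least $\Phi(t)-O((\phi+1)\beta)$.

Every run defines a realizable plan in which all lists are ideal and all guesses are correct. Its brackets and shifts of small items sum to $O(G\Delta)$. By (12), the cost of $D$ exceeds the cost of this plan by at least
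$$\sum_{\text{non-ideal lists}}(\phi+1)\bigl(\Gamma/2-O(\beta)\bigr)-O(G\Delta).$$
For large $C_1$, this is positive unless the sum is empty. Since $D$ is optimal, all lists are ideal. So $D$ describes a run.

**The remaining shifts.** A list executed at position $i$ has $i$ gadgets of type A and $L-1-i$ gadgets of type B. By (14), the input and the stacks contribute
$$\gamma_s(L-1)(t+\text{kept values})+\gamma_s\,i\,(\text{popped values})+\gamma_s(L-1-i)(\text{pushed values}).$$
Up to the offsets, the second summand is the middle term of (3).

The value of each stack item is a function of the position at which it was pushed. Therefore, apart from the middle terms, the tests and the shifts of small items, the total cost is
$$\text{const}+\lambda t+\sum_{\text{choice instructions}}\alpha'(i).$$
Here $0\le\lambda=O(G)$, and each $\alpha'$ is an explicit integer function of the chosen position with $|\alpha'|=O(G\Delta)$. We give the small item of position $i$ the shift $\alpha(i)-\alpha'(i)$, plus a constant that makes all these shifts non-negative. This proves (8). It also shows that $\mathrm{OPT}(t)=O(G\Gamma)$.

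### A.5 Selecting the Input

Choose an integer $\Theta=O(G\Gamma)$ such that
$$\Theta>\mathrm{OPT}(t)+r(\lambda+4r)Q^r$$
for all inputs and all admissible test functions. We place the first gadget so late that all due dates of $I$ are at least $(r^2+2)\Theta$. This adds $O(GM^4)$ fillers to the first checkpoint and does not change $\mathrm{OPT}(t)$. Let $P_I$ be the total processing time of $I$, let $d_I$ be its largest due date, and let $S=P_I+d_I+4r^2\Theta$.

For each class $c\in\{1,\dots,r\}$ and each $x\in\{0,Q^{c-1},\dots,(m-1)Q^{c-1}\}$, we add a *selector* with processing time $S-2c\Theta-4x$. Let $X$ be the total processing time of all selectors minus $\sum_{c=1}^r(S-2c\Theta)$. The selector $(c,x)$ has due date
$$X+\bigl(r^2-(r-c)^2\bigr)\Theta+\bigl(\lambda+4(r-c)\bigr)x,$$
which lies between $X+\Theta$ and $X+(r^2+1)\Theta$. We increase all due dates of $I$ by $X$ and start the machine at time $0$.

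Consider the optimal schedule of Lemma 1. The $r$-th selector from the end finishes no earlier than $X+S-r(r+1)\Theta\ge X+d_I$. It is longer than all jobs of $I$, so these jobs precede it. Thus the schedule ends with $r$ tardy selectors.

Let $(c_i,x_i)$ be the $i$-th selector from the end. The completion times of these selectors sum to a constant plus $\sum_i(r-i)(2c_i\Theta+4x_i)$. We have the identity
$$(r-c)^2+2(r-i)c=(c-i)^2+r^2-i^2.$$
So for an integer constant $y_1$, their total tardiness is
$$y_1+\Theta\sum_i(c_i-i)^2+\sum_i\bigl(4(c_i-i)-\lambda\bigr)x_i.\tag{15}$$

If $c_i=i$ for all $i$, then $t=\sum_ix_i$ is an input and (15) equals $y_1-\lambda t$. The other selectors have total processing time $X+4t$. If we run them first, they are on time, and $I$ can be scheduled at cost $\mathrm{OPT}(t)$. So the cost $y_1-\lambda t+\mathrm{OPT}(t)$ is attainable for every input $t$. If some $c_i\ne i$, then (15) alone exceeds $y_1+\mathrm{OPT}(0)$, so this does not happen in an optimal schedule.

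It remains to check that the jobs before the last $r$ cannot cost less than $\mathrm{OPT}(t)$. A selector among them that ends after $X+(r^2+2)\Theta$ has tardiness more than $\Theta>\mathrm{OPT}(t)$. If there is no such selector, we can move all these selectors to the front. Every job of $I$ that they overtake still ends by $X+(r^2+2)\Theta$ and is on time.

Hence the optimum is $y_1+\min_t(\mathrm{OPT}(t)-\lambda t)$. By (8), this is $y=y_0+y_1$ plus the minimum cost of the program.

We added $rm$ jobs of length $O(G\Gamma)$, so $n=O(GM^4)$ and $P=O(GM^5f)$. Each number in the construction is an explicit sum of $O(n)$ terms. The test functions occur only in the shifts of tiny items. This proves Lemma 9. ∎
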